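# Dimension thresholds for variational Bayesian estimates in a normal mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a normal mixture of fixed dimension, the variational Bayesian estimator is known to lie within $O(1/n)$ of the maximum likelihood estimator. We study what remains of this when the dimension $d$ grows, with $d=o(n)$. The data come from two unit-covariance normal components with unequal weights and a fixed separation, and are fitted with unrestricted covariance matrices and the usual conjugate priors. If $d^2/n$ is small, the two estimators, taken near the true value, differ by exact order $d^2/n$, and the leading discrepancy in the mixing weight is a bias of the variational estimator alone. That estimator therefore loses efficiency at $d\asymp n^{1/4}$, and no variational solution is consistent when $d^2/n$ tends to a small positive constant. If $d^2/n\to\infty$, the negative free energy has at least $2^{(1-o(1))n}$ local maxima. Coordinate ascent started at the true value then leaves it at the second iteration and never returns, although consistent estimation is still possible.

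**Keywords:** Mixture model, Variational Bayes, Increasing dimension, Bias, Local maxima

## 1 Introduction

Variational Bayes replaces the posterior distribution of the parameters and labels of a mixture by a factorised approximation, computed by coordinate ascent (Attias (1999)). Wang and Titterington (2006) analysed this algorithm for normal mixtures with unknown weights, means and precision matrices, including a step size $\varepsilon$ in the manner of Peters and Walker (1978). For fixed dimension they obtained local convergence to the true value when $0<\varepsilon<2$, and a distance of $O(1/n)$ between the variational estimator and the maximum likelihood estimator (MLE).

Later theory has largely reinforced the view that variational point estimates are as good as the MLE. Wang and Blei (2019) and Han and Yang (2019) proved normal approximations in fixed dimension, the latter showing that no efficiency is lost. Chérief-Abdellatif and Alquier (2018) gave contraction rates for mixtures. Yan, Xu and Wang (2025) obtained a normal approximation in increasing dimension and applied it to location mixtures.

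The closest negative results need a dimension at least comparable with the sample size. Ghorbani, Javadi and Montanari (2018) found an instability of mean-field inference in topic models when $d\asymp n$. Silva-Sánchez and Lederman (2025) and Lederman et al. (2026) proved that nearly every partition is a fixed point of Lloyd's $k$-means algorithm when the noise is high and $d$ is large compared with $n$. The cause is the influence of an observation on its own centroid. Balanov et al. (2026) studied the same effect for the EM algorithm with known spherical covariances, where the relevant scale is $d/n$.

We show that, in the model of Wang and Titterington, the fixed-dimension conclusions fail much earlier. One simple family of examples, with two overlapping components of unequal weight, gives three results.

1. While $d^2/n$ is small, the rate $O(1/n)$ becomes exactly $d^2/n$. The variational estimate of the smaller weight has an explicit negative bias of that order, whereas the corresponding term for the MLE cancels (Theorem 1).
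2. When $\sqrt n\ll d\ll n$, every partition of the sample into two parts of comparable size is close to a local maximum of the negative free energy (Theorem 2).
3. In the same range, coordinate ascent is inconsistent even when started at the true value (Theorem 3).

Two of the underlying ideas come from earlier work. One is self-influence, as in the $k$-means papers above; here it acts through the covariance matrices. The other is that the free energy charges each log-weight half the number of parameters of a component. This is central to the analyses of overfitted mixtures by Watanabe and Watanabe (2006) and Wang and Yang (2024).

## 2 The model and the variational algorithm

We fit the density $\sum_{s=1}^2\pi_s\,\mathcal N(y;\mu_s,\Gamma_s^{-1})$ to independent observations $y_1,\dots,y_n\in\mathbb R^d$, and write $\Theta=(\pi_s,\mu_s,\Gamma_s)_{s=1,2}$ and $\Sigma_s=\Gamma_s^{-1}$. Distances are measured in Wang and Titterington's norm,
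$$\|\Theta\|=\sum_s\big(|\pi_s|+|\mu_s|+\|\Gamma_s\|\big),$$
where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The priors are $\pi\sim\mathcal D(\lambda^0,\lambda^0)$, $\Gamma_s\sim\mathcal W(\nu^0,\Phi^0)$ with mean $\nu^0(\Phi^0)^{-1}$, and $\mu_s\mid\Gamma_s$ normal with mean $\rho^0$ and precision $\beta^0\Gamma_s$.

The following assumptions hold throughout.

* **The true value $\Theta^*$.** We have $\pi_1^*=w$, $\mu_s^*=a_se_1$ and $\Gamma_s^*=I$, where $0<w<1/2$ and $a_1\ne a_2$ are fixed. Thus $y=(x,z)$, where $x$ follows a fixed univariate mixture and $z\sim\mathcal N(0,I_{d-1})$ is independent of $x$.
* **The prior.** The numbers $\lambda^0,\beta^0>0$ are fixed, $|\rho^0|=O(1)$, $d-1<\nu^0=O(d)$, and $\Phi^0$ is positive definite with $\|\Phi^0\|=O(d)$.
* **The dimension.** As $n\to\infty$, $d\to\infty$ and $d/n\to0$.

We put
$$\kappa=\frac{d^2}{2n}.$$
The symbols $P_n$ and $P$ denote sample average and expectation, and $c,C$ denote positive constants independent of $n$ and $d$. We write $r^*(x)$ for the true posterior probability of component 1.

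For $r\in[0,1]^n$, let $r_{i1}=r_i$ and $r_{i2}=1-r_i$. Define $M(r)=\Theta$ by
$$\pi_s=P_nr_s,\qquad \mu_s=\frac{P_n(r_sy)}{\pi_s},\qquad \Sigma_s=\frac{P_n\{r_s(y-\mu_s)(y-\mu_s)'\}}{\pi_s}.$$
For these label probabilities, the optimal variational distribution of the parameters is conjugate, with
$$\lambda_s=n\pi_s+\lambda^0,\quad \beta_s=n\pi_s+\beta^0,\quad \nu_s=n\pi_s+\nu^0,\quad \rho_s=\frac{n\pi_s\mu_s+\beta^0\rho^0}{\beta_s},$$
$$\Phi_s=n\pi_s\Sigma_s+\frac{n\pi_s\beta^0}{\beta_s}(\mu_s-\rho^0)(\mu_s-\rho^0)'+\Phi^0 .$$
Let $\bar\Gamma_s=\nu_s\Phi_s^{-1}$, let $\Lambda$ be the logarithm of the gamma function, and let $\psi=\Lambda'$. The optimal label probabilities for this distribution are $R(\Theta)_i=\gamma_{i1}/(\gamma_{i1}+\gamma_{i2})$, where
$$\log\gamma_{is}=\psi(\lambda_s)+\frac12\sum_{j=1}^d\psi\Big(\frac{\nu_s+1-j}2\Big)-\frac12\log\det\Phi_s-\frac d{2\beta_s}-\frac12(y_i-\rho_s)'\bar\Gamma_s(y_i-\rho_s).$$

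The algorithm with step size $\varepsilon$ is
$$\Theta^{(k)}=(1-\varepsilon)\Theta^{(k-1)}+\varepsilon M(r^{(k-1)}),\qquad r^{(k)}=R(\Theta^{(k)}),\qquad k\ge1. \tag{1}$$
As proposed by Wang and Titterington, $r^{(0)}$ consists of the ordinary posterior probabilities under $\Theta^{(0)}$. Their simplified iteration centres the covariance update at the previous mean. We use the current mean, which gives the same fixed points and makes $\varepsilon=1$ exactly coordinate ascent.

A *variational solution* is a $\Theta$ satisfying $\Theta=M(R(\Theta))$. A *likelihood solution* is defined in the same way, with ordinary posterior probabilities in place of $R$.

Maximising the negative free energy over the distribution of the parameters leaves, up to a constant,
$$F(r)=-\sum_{i,s}r_{is}\log r_{is}+F_1+F_2, \tag{2}$$
$$F_s=\Lambda(\lambda_s)-\frac d2\log\beta_s+\sum_{j=1}^d\Lambda\Big(\frac{\nu_s+1-j}2\Big)-\frac{\nu_s}2\log\det\Phi_s .$$
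The stationary points of $F$ are the solutions of $r=R(M(r))$, and $F(r^{(k)})$ is nondecreasing when $\varepsilon=1$.

**Lemma 1** *Suppose that $\pi_s\ge c$, $|\mu_s|\le C$ and the eigenvalues of $\Gamma_s$ lie in $[c,C]$. Then, uniformly, $|\rho_s-\mu_s|=O(1/n)$ and $\|\bar\Gamma_s-\Gamma_s\|=O(d/n)$. Moreover, $R(\Theta)$ consists of the ordinary posterior probabilities under $\bar\Theta=(\bar\pi_s,\rho_s,\bar\Gamma_s)_s$, where*
$$\bar\pi_s\propto\pi_s\exp\{-\kappa/(2\pi_s)+o(\kappa)\}.$$

*Proof.* The first two bounds follow directly from the definitions. Since $\psi(u)=\log u+O(1/u)$, for $\nu\asymp n$ we have
$$\frac12\sum_{j=1}^d\Big\{\psi\Big(\frac{\nu+1-j}2\Big)-\log\frac\nu2\Big\}=-\frac{d^2}{4\nu}+O\Big(\frac dn+\frac{d^3}{n^2}\Big)=-\frac{d^2}{4\nu}+o(\kappa). \tag{3}$$
Insert this and $\log\det\Phi_s=d\log\nu_s-\log\det\bar\Gamma_s$ in $\log\gamma_{is}$. ∎

In particular, the means of the variational distribution differ from such a $\Theta$ by $O(d/n)=o(\kappa)$. It therefore does not matter below which of the two is called the estimator.

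## 3 The distance from the maximum likelihood estimator

Consider the five-parameter univariate mixture model for $x$ alone. Let $J_0$ be its Fisher information, $S_0$ its average score, and $\dot\pi$ the gradient of the first weight, all at the true value. Put
$$Z_n=\dot\pi'J_0^{-1}S_0,\qquad \sigma^2=\dot\pi'J_0^{-1}\dot\pi,\qquad b=\Big(\frac12-w\Big)\Big(\frac{\sigma^2}{w(1-w)}-1\Big).$$
Then $\sqrt nZ_n\to\mathcal N(0,\sigma^2)$ in distribution, and $\sigma^2$ is the efficient variance for $w$.

**Theorem 1** *The constant $b$ is positive, and there are $\delta,\kappa_0,C>0$ with the following property. If $\kappa\le\kappa_0$ then, with probability tending to one, the set $\{\|\Theta-\Theta^*\|\le\delta\}$ contains a variational solution $\hat\Theta$ and a likelihood solution $\tilde\Theta$. All such solutions satisfy $\|\hat\Theta-\Theta^*\|\le C\sqrt\kappa$, $\|\hat\Theta-\tilde\Theta\|\le C\kappa$ and*
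$$|\tilde\pi_1-w-Z_n|\le\kappa\tau_n,\qquad |\hat\pi_1-w-Z_n+b\kappa|\le\kappa\tau_n, \tag{4}$$
*where $\tau_n=C\kappa^{1/4}+o_P(1)$ does not depend on the solutions chosen.*

The following consequences are immediate.

**Corollary 1**

*(i) If $d^2/n\to0$, then $\|\hat\Theta-\tilde\Theta\|$ has exact order $d^2/n$ in probability.*

*(ii) If $d^2/\sqrt n\to l\in[0,\infty)$, then $\sqrt n(\tilde\pi_1-w)\to\mathcal N(0,\sigma^2)$, whereas $\sqrt n(\hat\pi_1-w)\to\mathcal N(-bl/2,\sigma^2)$.*

*(iii) If $n^{1/4}\ll d\ll n^{1/2}$, then $|\tilde\pi_1-w|/|\hat\pi_1-w|\to0$ in probability.*

*(iv) If $\kappa$ tends to a sufficiently small positive constant then, with probability tending to one, every variational solution is at distance at least $b\kappa/2$ from $\Theta^*$.*

Part (iv) concerns the fixed points themselves. No choice of step size or starting value can produce a consistent limit in that regime.

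The proof is in Appendix B, and we outline it here. Lemma 1 shows that the variational update tilts the weights by an amount of order $\kappa$, which produces $b$. However, both estimators also fit about $d^2$ irrelevant covariance parameters, and this could itself create a bias of order $\kappa$. A second-order expansion, of the kind used in fixed dimension by Cox and Snell (1968), gives three such contributions. They come from self-influence, from the normalising constants and from the curvature of the posterior probabilities. They cancel at every value of $x$.

## 4 Behaviour of the algorithm beyond the square-root threshold

When $\kappa\to\infty$, the leading part of the free energy no longer depends on the data. In the next statement $\pi_s=P_nr_s$.

**Proposition 1** *Suppose that $\kappa\to\infty$, and fix $c>0$. There is a random $C_n$ such that, uniformly over all $r\in[0,1]^n$ with $\pi_1,\pi_2\ge c$,*
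$$F(r)=C_n-\frac{d^2}4\Big\{\frac{P_n(r_1r_2)}{\pi_1\pi_2}+\log(\pi_1\pi_2)+o_P(1)\Big\}. \tag{5}$$

The first term in braces favours hard assignments, and the second favours unequal weights.

**Theorem 2** *Suppose that $\kappa\to\infty$, and fix $0<c<1/2$. There is a sequence $\delta_n\to0$ such that, with probability tending to one, the following holds simultaneously for all $\zeta\in\{0,1\}^n$ with $c\le P_n\zeta\le1-c$. The function $F$ has a local maximum $r\in(0,1)^n$ with*
$$P_n|r-\zeta|\le\delta_n,\qquad \|M(r)-M(\zeta)\|\le\delta_n .$$
*In particular, there are at least $2^{(1-o(1))n}$ local maxima, and they give distinct variational solutions.*

Taking $\zeta$ to be the true labels shows that consistent solutions exist in this regime, in contrast with Corollary 1(iv). But every other weight in $(0,1)$ is also a limit of solutions. The next theorem shows that even the ideal starting value does not select a consistent one. Put
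$$V=\frac{\operatorname{Var}r^*(x)}{w(1-w)}\in(0,1),\qquad t(\varepsilon)=w+\Big(\frac12-w\Big)\Big(\varepsilon V+\frac1\varepsilon\Big),\qquad w(\varepsilon)=\Pr\{r^*(x)>t(\varepsilon)\}.$$

**Theorem 3** *Suppose that $\kappa\to\infty$, and start (1) at $\Theta^{(0)}=\Theta^*$. All limits below are in probability.*

*(i) For each fixed $\varepsilon>0$, $\|\Theta^{(1)}-\Theta^*\|\to0$ and $\pi_1^{(2)}\to(1-\varepsilon)w+\varepsilon w(\varepsilon)$. This limit is smaller than $w$ if $\varepsilon\le1$, and for every $\varepsilon$ if $V\ge1/4$.*

*(ii) If $\varepsilon=1$, then $\pi_1^{(k)}\to w(1)\in(0,w)$ for each fixed $k\ge2$, and*
$$\sup_{k\ge2}\ \min(\pi_1^{(k)},\pi_2^{(k)})\to w(1).$$
*Thus all iterates from the second onwards stay a fixed distance from $\Theta^*$, under either labelling.*

The error can be large. For $w=0.3$ and $|a_1-a_2|=1$, we have $w(1)\le\Pr(r^*>1/2)<0.18$.

The proofs are in Appendices C and D. The sufficient statistics of the $n$ observations are nearly orthogonal, which leads to (5). A uniform approximation does not by itself produce exact local maxima. We obtain them by maximising $F$ minus a piecewise constant penalty, and showing that the maximiser avoids the jumps of the penalty. For Theorem 3, the first variational update turns soft assignments into hard ones, and (5) with monotonicity prevents a return. The resulting error resembles that of classification maximum likelihood (Bryant and Williamson (1978)).

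These failures are not due to a lack of information. Choose a two-component normal mixture whose uniform distance from $P_n$ over half-spaces is within $1/n$ of the infimum. Since $d=o(n)$, its distance from the true law tends to zero, by (E4) in Appendix A. For any unit vectors $v_n\perp e_1$, its projection on $(e_1,v_n)$ then converges weakly to the true bivariate mixture, by the Cramér–Wold theorem. Tightness and identifiability give convergence of the projected parameters, with labels fixed by the first coordinate. As $v_n$ is arbitrary, this estimator is consistent in $\|\cdot\|$.

## 5 Conclusion

Any extension of Wang and Titterington's theory that covers the present examples must respect two thresholds. First-order equivalence of the estimated weights with the MLE requires $d=o(n^{1/4})$. Consistency, uniformly over dimensions up to $d$, requires $d=o(n^{1/2})$. By Theorem 1, both conditions are also sufficient for the solutions near the true value in these examples.

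The first failure can be corrected. If $\lambda^0$ is allowed to be $O(d^2)$, Lemma 1 holds with the leading factor $\pi_s$ replaced by $\pi_s+\lambda^0/n$. Appendix B then gives (4) with $b(\kappa-2\lambda^0/n)$ in place of $b\kappa$. The choice $\lambda^0=d^2/4$ thus removes the leading bias of $\hat\pi_1=P_nr_1$. This quantity must then be distinguished from the Dirichlet mean.

Some questions remain open. We have not treated limits of $d^2/n$ that are finite but not small. For $\varepsilon\ne1$, we have located the second iterate but have not excluded a later return. We also make no claim about the exact posterior mean, which may have its own bias of order $d^2/n$.

## Appendix: Proofs

### Appendix A *Coordinates and probabilistic tools.*

Give pairs (vector, symmetric matrix) the Euclidean–Frobenius inner product, and put
$$\varphi(y)=\big(y,\ (yy'-I)/\sqrt2\big).$$
Its dimension is $d(d+3)/2\sim n\kappa$, and $|\varphi(y)|^2=(|y|^4+d)/2$. The density of $\mathcal N(\mu,\Gamma^{-1})$ relative to $\mathcal N(0,I)$ is $\exp\{\langle\eta,\varphi\rangle-A(\eta)\}$, where
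$$\eta=\big(\Gamma\mu,\ (I-\Gamma)/\sqrt2\big),\qquad A(\eta)=\tfrac12\{\mu'\Gamma\mu-\log\det\Gamma-\operatorname{tr}(I-\Gamma)\}.$$
The mean of $\varphi$ under this law is $\xi=\nabla A(\eta)=(\mu,(\Sigma+\mu\mu'-I)/\sqrt2)$.

The coordinates of $\varphi$ fall into three blocks:

* the *signal* block $(x,(x^2-1)/\sqrt2)$;
* the *cross* block $(z,xz)$;
* the *noise* block $\chi=(zz'-I)/\sqrt2$.

We use the following facts about independent copies of a vector $X\in\mathbb R^p$, with $p\to\infty$, whose unit linear functionals have bounded subexponential norm.

**(E1)** If $p\le n$ and $\Pr\{\max_i|X_i|>C(np)^{1/4}\}\le e^{-\sqrt p}$, then $\|(P_n-P)XX'\|\le C'\sqrt{p/n}$ with probability tending to one (Adamczak et al. (2011a), Theorem 1).

**(E2)** If $X$ is centred, $p/n\to\infty$ and $\max_i\big||X_i|^2/p-1\big|\to0$ in probability, then $\|p^{-1}(\langle X_i,X_j\rangle)_{ij}-I_n\|\to0$ in probability (Adamczak et al. (2011b), Theorem 3.3, with sparsity equal to the number of columns).

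**(E3)** If $f$ is $L$-Lipschitz, then $\sup_{|v|\le1}|(P_n-P)f(v'X)|$ has mean at most $CL\sqrt{p/n}$ and variance at most $C\sup f^2/n$.

**(E4)** Over a class of sets of VC dimension $O(p)$, $\sup|P_n-P|\le C\sqrt{p/n}$ with probability tending to one.

The last two are the standard contraction, bounded-difference and VC bounds; see Boucheron, Lugosi and Massart (2013).

Given the label, a unit functional of $(1,\varphi)$ is a Gaussian polynomial of degree at most two with bounded second moment, and so is uniformly subexponential. Also, $\max_i|y_i|^2\le C(d+\log n)$ with probability at least $1-e^{-2d}$. Hence (E1) applies to $q(x)(1,y)$ for any bounded $q$, and to $q(x)(1,\varphi)$ when $\kappa$ is small.

In the rest of the Appendix, bounds hold on events of probability tending to one.

### Appendix B *Proof of Theorem 1.*

Use the coordinates $\theta=(\alpha,\eta_1,\eta_2)$, where $\alpha=\log(\pi_1/\pi_2)-A(\eta_1)+A(\eta_2)$, and count $\alpha$ in the signal block. With $g$ the logistic function, the posterior probability of component 1 is
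$$r_\theta=g(H_\theta),\qquad H_\theta=\alpha+\langle\eta_1-\eta_2,\varphi\rangle .$$
The function $H^*=H_{\theta^*}$ is affine and nonconstant in $x$. Up to a constant, the average log-likelihood is
$$L_n(\theta)=P_n\{\langle\eta_2,\varphi\rangle+\log(1+e^{H_\theta})\}-B(\theta),\qquad B(\theta)=\log\big(e^{\alpha+A(\eta_1)}+e^{A(\eta_2)}\big).$$
Therefore
$$\nabla L_n(\theta)=P_n\big(r_\theta,\ r_\theta\varphi,\ (1-r_\theta)\varphi\big)-\nabla B(\theta),\qquad \nabla B=(\pi_1,\pi_1\xi_1,\pi_2\xi_2).$$
The power series of $A$ in $I-\Gamma$ shows that the first three derivatives of $A$ and $B$ are bounded on a fixed Euclidean ball about the true value, uniformly in $d$.

Let $L=\mathbb EL_n$, $S=\nabla L_n(\theta^*)$, $J=-\nabla^2L(\theta^*)$ and $\mathbf r=(r^*,1-r^*)'$. Independence of $x$ and $z$ makes $J$ block diagonal:

* the signal block is $J_0$;
* the cross block is the Gram matrix of $(\mathbf r,x\mathbf r)$, tensored with an identity;
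* the noise block is $P(\mathbf r\mathbf r')$, tensored with an identity.

These three fixed matrices are nonsingular, because $r^*/(1-r^*)=e^{H^*}$ is not a rational function. Hence $J\succeq cI$.

In these coordinates $\dot\pi=w(1-w)(1,\xi_1^*,-\xi_2^*)$, which lies in the signal block. Since $(J_0)_{11}=\operatorname{Var}r^*$, the Cauchy–Schwarz inequality gives
$$\sigma^2\ge\{w(1-w)\}^2/\operatorname{Var}r^*>w(1-w).$$
Thus $b>0$.

We also need a variance calculation. Suppose that $U,U'$ are centred vectors of dimension $O(d^2)$, with bounded covariance operators and with $P|U|^4+P|U'|^4=O(d^4)$. Separating diagonal and off-diagonal terms shows that $\langle P_nU,P_nU'\rangle$ has mean $P\langle U,U'\rangle/n$ and variance $O(d^4/n^3+d^2/n^2)=o(\kappa^2)$. Consequently $|S|\le C\sqrt\kappa$ and, for bounded functions $q_1,q_2$ of $x$,
$$\langle P_n(q_1\chi),P_n(q_2\chi)\rangle=\kappa P(q_1q_2)+o_P(\kappa). \tag{6}$$

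**Step 1. *The Hessian.*** For an affine function $u$ of $\varphi$, let $[u]$ be the norm of its coefficient vector. We claim that, simultaneously for all such $u$ and $t$,
$$P_n\{u^2\min(1,|t|)\}\le C[u]^2\big([t]+\kappa^{1/4}\big). \tag{7}$$

Take $[u]=1$ and $K=\kappa^{-1/8}$. Apply (E3) and Chebyshev's inequality, noting that $n\kappa\to\infty$. This gives
$$P_n\min(u^4,K^4)\le C,\qquad |(P_n-P)\min(u^2,K^2)|\le C\kappa^{1/4}.$$
With (E1), the second bound yields
$$P_n(u^2-K^2)_+\le Pu^4/K^2+C\kappa^{1/4}\le C\kappa^{1/4}.$$
Now write $u^2=\min(u^2,K^2)+(u^2-K^2)_+$. Applying Cauchy–Schwarz and $P_nt^2\le C[t]^2$ to the first part proves (7).

We have $\nabla^2L_n(\theta)[v,v]=P_n\{g'(H_\theta)H_v^2\}-\nabla^2B(\theta)[v,v]$, and $|g'(H^*+t)-g'(H^*)|\le\min(1,|t|)$. By (7), and (E1) with weight $\sqrt{g'(H^*)}$,
$$\|\nabla^2L_n(\theta)+J\|\le C\big(|\theta-\theta^*|+\kappa^{1/4}\big). \tag{8}$$
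Thus, for small $\kappa_0$, $L_n$ is uniformly strongly concave on a fixed ball $\mathcal B$ about $\theta^*$.

**Step 2. *Existence.*** Let $\bar\theta$ correspond to $\bar\Theta$ in Lemma 1. Since $\|\bar\Gamma_s-\Gamma_s\|_F=O(d^{3/2}/n)=o(\kappa)$, we have $|\bar\theta-\theta|\le C\kappa$ whenever $|\theta|$ is bounded and $\|\Theta-\Theta^*\|$ is small. The variational equation is
$$\nabla L_n(\bar\theta)=D,\qquad\text{where}\quad D=\nabla B(\theta)-\nabla B(\bar\theta)=O(\kappa). \tag{9}$$
We treat the likelihood equation at the same time, by setting $\bar\theta=\theta$ and $D=0$.

The continuous field $\theta\mapsto\nabla L_n(\bar\theta)-D$ equals $\nabla L_n(\theta)+O(\kappa)$. By strong concavity and $|S|\le C\sqrt\kappa$, it points inwards on a sphere of radius $C'\sqrt\kappa$ about $\theta^*$. Brouwer's theorem provides a zero inside that sphere.

**Step 3. *Every solution with $\|\Theta-\Theta^*\|\le\delta$ has $\bar\theta\in\mathcal B$.*** This needs proof, because the operator norm does not control the Frobenius norm.

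At a solution, $\pi_s|\xi_s|=|P_n(r_s\varphi)|\le\|P_n\varphi\varphi'\|^{1/2}\le C$. Hence $|\theta|$ and $|\bar\theta|$ are bounded.

Next, $r_\theta$ is a mixture of indicators of half-spaces in $\varphi$-space. If $[u]\le1$, the truncation of $u$ at $\pm K$ is a difference of two integrals of such indicators over $[0,K]$, and the truncation error is at most $u^2/K$. By (E4) for intersections of two half-spaces, and (E1),
$$\sup_{\theta,\,[u]\le1}|(P_n-P)(r_\theta u)|\le C(K\sqrt\kappa+1/K).$$
The same holds for $1-r_\theta$. Taking $K=\kappa^{-1/4}$, we find from (9) that $|\nabla L(\bar\theta)|\le C\kappa^{1/4}$.

It now suffices to prove the following deterministic statement, and then to take $\delta$ and $\kappa_0$ small.

*Along any sequence, in arbitrary dimensions, for which $|\theta|$ is bounded, $\|\Theta-\Theta^*\|\to0$ and $|\nabla L(\theta)|\to0$, we have $|\theta-\theta^*|\to0$.*

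The signal and cross blocks of $\eta_s-\eta_s^*$ tend to zero, as they involve only a vector and one row of a matrix. Let $W_s$ be the noise block of $\eta_s$. Its operator norm tends to zero, and the noise block of $\xi_s$ is $W_s+o(1)$ in Frobenius norm. Pass to a subsequence on which $\alpha$ converges and $\langle W_s,W_t\rangle\to Q_{st}$.

Diagonalising each linear combination of $W_1,W_2$ and applying Lyapunov's theorem, we see that $(\langle W_s,\chi\rangle)_s$ converges in law to $(U_1,U_2)\sim\mathcal N(0,Q)$, independent of $x$. Jointly, $r_\theta$ converges to
$$r=g\big(H^*(x)+\text{const}+U_1-U_2\big).$$
By uniform integrability, the vanishing of the gradient gives
$$\mathbb Er=w,\qquad \mathbb E(rU_1)=wQ_{11},\qquad \mathbb E\{(1-r)U_2\}=(1-w)Q_{22}.$$
Add the last two equations and use Gaussian integration by parts:
$$wQ_{11}+(1-w)Q_{22}=\mathbb E\{r(1-r)\}\operatorname{Var}(U_1-U_2).$$
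The left side is at least $w(1-w)\operatorname{Var}(U_1-U_2)$, while $\mathbb E\{r(1-r)\}=w(1-w)-\operatorname{Var}r<w(1-w)$. Hence $\operatorname{Var}(U_1-U_2)=0$, and then $Q=0$. It follows that $|\eta_s-\eta_s^*|\to0$ and $\alpha\to\alpha^*$, which proves the statement.

Strong concavity and (9) now give $|\bar\theta-\theta^*|\le C\sqrt\kappa$, and a distance at most $C\kappa$ between the two kinds of solution. The two norm bounds of the theorem follow.

**Step 4. *First-order expansion.*** By (8) and (9),
$$\bar\theta-\theta^*=J^{-1}S+O(\kappa^{3/4}).$$
The signal and cross blocks of $S$ are $O_P(\sqrt{d/n})=o_P(\sqrt\kappa)$. Those of $\bar\theta-\theta^*$ are therefore $O(\sqrt\kappa\,\tau_n)$.

Let $G=\{P(\mathbf r\mathbf r')\}^{-1}$. The noise blocks of $\bar\theta$ are $W_s=P_n\{(G\mathbf r)_s\chi\}+O(\kappa^{3/4})$. By (6), for bounded $q(x)$,
$$\langle W_s,W_t\rangle=\kappa G_{st}+O(\kappa\tau_n),\qquad \langle W_s,P_n(q\chi)\rangle=\kappa P\{q\,(G\mathbf r)_s\}+O(\kappa\tau_n). \tag{10}$$

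Let $\theta^\circ$ have the same weights and the same componentwise $x$-marginals as $\bar\theta$, but with $z$ independent and standard normal. Then $\nabla B(\theta^\circ)$ and $\nabla B(\bar\theta)$ have the same signal block. Since $\nabla^2B(\theta^*)$ is block diagonal, this block differs from its true value by $O(\sqrt\kappa\,\tau_n+\kappa)$. It is the mean parameter of the five-dimensional complete-data family and determines $\theta^\circ$ smoothly. Hence
$$|\theta^\circ-\theta^*|=O(\sqrt\kappa\,\tau_n).$$

**Step 5. *The cancellation.*** We show that, for each fixed polynomial $f(x)$ of degree at most two,
$$P_n\{f\,(r_{\bar\theta}-r_{\theta^\circ})\}=O(\kappa\tau_n). \tag{11}$$

Put $t=H_{\bar\theta}-H^*$ and $t^\circ=H_{\theta^\circ}-H^*$. Then $t-t^\circ$ is the log-ratio of the two conditional densities of $z$ given $x$ under $\bar\theta$. If $(u_s,v_s)$ is the cross block for component $s$, that conditional law has natural parameter $(u_s+xv_s,W_s)$. Since $A(u,W)=|W|^2/2+O(|u|^2+|W|^3)$,
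$$t-t^\circ=\langle W_1-W_2,\chi\rangle-\tfrac12\big(|W_1|^2-|W_2|^2\big)+\{u_1-u_2+x(v_1-v_2)\}'z+O(\kappa\tau_n)(1+x^2). \tag{12}$$

Write $g'$ and $g''$ for the derivatives at $H^*$, so that $g'=r^*(1-r^*)$ and $g''=(1-2r^*)g'$. We have $|f|\le C(1+H^{*2})$, and $|g^{(j)}(h)|\le Ce^{-|h|}$ for $j=1,2,3$. Thus $fg'$ and $fg''$ are bounded, and for every real $h$,
$$|f|\,\big|g(H^*+h)-g(H^*)-g'h-\tfrac12g''h^2\big|\le Ch^2\min(1,|h|).$$
Indeed, for $|h|\le1+|H^*|/2$ this follows from Taylor's theorem, and otherwise $|h|>1$ and $|f|\le Ch^2$. By (7), the left side of (11) is therefore
$$P_n\{fg'(t-t^\circ)\}+\tfrac12P_n\{fg''(t^2-t^{\circ2})\}+O(\kappa^{5/4}).$$

In the second term, (E1) with weights $\sqrt{(fg'')_\pm}$ allows us to replace $P_n$ by $P$ at a cost of $O(\kappa^{3/2})$. Both $[t^\circ]$ and $[t-\langle W_1-W_2,\chi\rangle]$ are $O(\sqrt\kappa\,\tau_n)$. This term therefore equals
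$$\tfrac12|W_1-W_2|^2P(fg'')+O(\kappa\tau_n).$$

In the first term, insert (12). The part linear in $z$ contributes $O(\sqrt\kappa)\,O_P(\sqrt{d/n})=o_P(\kappa)$. By (10), the total is, up to $O(\kappa\tau_n)$,
$$\kappa P\Big[fg'\Big\{(G\mathbf r)_1-(G\mathbf r)_2-\tfrac12(G_{11}-G_{22})+\big(\tfrac12-r^*\big)(G_{11}-2G_{12}+G_{22})\Big\}\Big].$$
Since $(G\mathbf r)_1-(G\mathbf r)_2=(G_{11}-G_{12})r^*+(G_{12}-G_{22})(1-r^*)$, the expression in braces is identically zero. This proves (11).

**Step 6. *The weights.*** By (9), (11) and the definition of $\theta^\circ$, the signal block of $\nabla L_n(\theta^\circ)$ is $D_0+O(\kappa\tau_n)$, where $D_0$ is the signal block of $D$. This block of the gradient is the score of the univariate model. That model has Hessian $-J_0+O_P(n^{-1/2})$ at the true value, and third derivatives bounded nearby by $CP_n(1+x^6)$. Hence
$$\theta^\circ-\theta^*=J_0^{-1}(S_0-D_0)+O(\kappa\tau_n),\qquad \bar\pi_1-w=Z_n-\dot\pi'J_0^{-1}D_0+O(\kappa\tau_n).$$
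For a likelihood solution $D_0=0$, and this is the first part of (4).

For a variational solution, Lemma 1 gives $\pi_1-\bar\pi_1=\kappa(\frac12-w)+O(\kappa\tau_n)$ and $D=(\pi_1-\bar\pi_1)(1,\xi_1,-\xi_2)+o(\kappa)$. Thus
$$D_0=\kappa\Big(\frac12-w\Big)\frac{\dot\pi}{w(1-w)}+O(\kappa\tau_n).$$
Adding the expressions for $\bar\pi_1-w$ and $\pi_1-\bar\pi_1$ gives the second part of (4). ∎

### Appendix C *Weighted moments and the free energy when $\kappa\to\infty$.*

Now $\log n=o(d)$, so $|y_i|^2=d(1+o(1))$ uniformly in $i$. Apply (E2) to $\varphi-P\varphi$. Restoring the bounded mean changes the data matrix by $O(\sqrt n)=o(d)$ in operator norm. Hence
$$\big\|(n\kappa)^{-1}\big(\langle\varphi(y_i),\varphi(y_j)\rangle\big)_{ij}-I_n\big\|=o(1). \tag{13}$$

**Lemma 2** *Fix $c>0$. Uniformly over $r$ with $\pi_1,\pi_2\ge c$, the parameter $M(r)$ has the following properties.*

*(a) $|\mu_s|\le C$, and the eigenvalues of $\Sigma_s$ lie in $[1/C,C]$.*

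*(b) $|\xi_s|^2=\kappa\{P_nr_s^2/\pi_s^2+o(1)\}$, and $\kappa^{-1}\langle\xi_s,\varphi\rangle=r_s/\pi_s+o(1)$ in $L^2(P_n)$.*

*(c) The matrix $E_s=\Sigma_s-I$ satisfies $\frac12\|E_s\|_F^2=|\xi_s|^2+o(\kappa)$ and $\operatorname{tr}|E_s|^3=o(\kappa)$.*

*(d) For each fixed $\delta>0$, two such vectors with $P_n|r-r'|\le\delta$ satisfy $\|M(r)-M(r')\|\le C\sqrt\delta$.*

*Proof.* The upper bounds in (a) follow from $\|P_nyy'\|\le C$. Every unit projection of $y$ has density at most $(2\pi)^{-1/2}<0.4$. By (E4), every slab of width $c$ thus has empirical mass at most $c/2$. It follows that $\Sigma_s\succeq(c^2/8)I$.

Part (b) follows from (13) and $\pi_s\xi_s=P_n(r_s\varphi)$. The first part of (c) follows from the formula for $\xi_s$, since $\mu_s$ is bounded.

For the second part of (c), fix $k$ and $\delta$. Suppose that $E_s$ has $k+2$ eigenvalues above $\delta$, or $k+2$ below $-\delta$. In the span of their eigenvectors, choose $k$ orthonormal vectors orthogonal to $e_1$ and $\mu_s$, forming a matrix $O$. Then $O'y\sim\mathcal N(0,I_k)$ under $P$, and
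$$c\delta\le P_n\big||O'y|^2/k-1\big|.$$
The sample averages of $|O'y|^2$ and $|O'y|$ converge to their expectations uniformly in $O$. For the first, use (E1). For the second, use (E3), since $|O'y|$ is a constant multiple of the average of $|v'y|$ over unit $v$ in the range of $O$.

Therefore $T=|O'y|/\sqrt k-1$ satisfies $P_nT^2\le2/k+o(1)$, and
$$c\delta\le P_n(T^2+2|T|)\le C/\sqrt k.$$
This is impossible for a large enough fixed $k=k(\delta)$. Hence $\operatorname{tr}|E_s|^3\le Ck(\delta)+\delta\|E_s\|_F^2$. As $\delta$ is arbitrary and $\kappa\to\infty$, (c) follows.

Finally, (E1) and (E3) give $\sup_{|v|=1}P_n\{(v'y)^2-K^2\}_+\le C/K^2+o(1)$ for fixed $K$. Thus
$$\|P_n\{(r-r')yy'\}\|\le K^2\delta+C/K^2+o(1).$$
Take $K^2=\delta^{-1/2}$. Cauchy–Schwarz gives $|P_n\{(r-r')y\}|\le C\sqrt\delta$, and (d) then follows from (a). ∎

*Proof of Proposition 1.* Here "constant" means independent of $r$. Note that $n=o(d^2)$ and that $\nu_1+\nu_2$ is constant. In (2), the entropy, the sum $\Lambda(\lambda_1)+\Lambda(\lambda_2)$ and the terms in $\log\beta_s$ are constant up to $O(n)$.

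By (3), the function
$$\nu\mapsto\sum_j\Lambda\Big(\frac{\nu+1-j}2\Big)-\frac{d\nu}2\log\nu$$
has derivative $-\frac d2(1+\log2)-d^2/(4\nu)+o(\kappa)$. Integrating from $n$ to $\nu_s$, and writing $\bar E_s=\Phi_s/\nu_s-I$, we obtain
$$F(r)=\text{constant}-\frac{d^2}4\log(\pi_1\pi_2)-\sum_s\frac{\nu_s}2\log\det(I+\bar E_s)+o(d^2).$$

The matrix $\bar E_s-E_s$ has operator norm $O(d/n)$ and Frobenius norm $O(d^{3/2}/n)=o(\sqrt\kappa)$. By Lemma 2,
$$\log\det(I+\bar E_s)=\operatorname{tr}\bar E_s-\kappa P_nr_s^2/\pi_s^2+o(\kappa).$$
The sum $\sum_s\nu_s\operatorname{tr}\bar E_s$ is constant up to $O(n)$, because
$$\sum_s\operatorname{tr}\Phi_s=\sum_i|y_i|^2+2\operatorname{tr}\Phi^0+O(n).$$
What remains is $(d^2/4)\sum_sP_nr_s^2/\pi_s+o(d^2)$. Since $\sum_sP_nr_s^2/\pi_s=2-P_n(r_1r_2)/(\pi_1\pi_2)$, this proves (5). ∎

### Appendix D *Proofs of Theorems 2 and 3.*

*Proof of Theorem 2.* All estimates below are uniform in $\zeta$. Let $a=1/\{P_n\zeta\,(1-P_n\zeta)\}$, and let
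$$\mathcal K=\{r\in[0,1]^n:P_n|r-\zeta|\le\delta\},$$
where $\delta<c/2$ is a small fixed number.

**Step 1. *Convexity in most coordinates.*** Call $i$ *regular* if $y_i'\Gamma_sy_i\ge(1-\delta)d$ for both precision matrices of $M(\zeta)$. By Lemma 2,
$$P_n|y'(\Gamma_s-I)y|\le C\operatorname{tr}|\Gamma_s-I|\le C\sqrt{d\kappa}=o(d).$$
Hence all but $o(n)$ indices are regular. For regular $i$ and any $r\in\mathcal K$, Lemmas 1 and 2(d) show that the hyperparameters belonging to $r$ satisfy
$$q_s:=(y_i-\rho_s)'\bar\Gamma_s(y_i-\rho_s)\ge(1-C\sqrt\delta)d .$$

Increasing $r_{is}$ by $h$ adds $h\beta_s(\beta_s+h)^{-1}(y_i-\rho_s)(y_i-\rho_s)'$ to $\Phi_s$. The last term of $F_s$ then becomes
$$-\frac{\nu_s+h}2\Big\{\log\det\Phi_s+\log\Big(1+\frac{h\beta_s}{\beta_s+h}\,\frac{q_s}{\nu_s}\Big)\Big\}.$$
Its second derivative at $h=0$ is $q_s^2/(2\nu_s)-q_s/\nu_s+q_s/\beta_s$. The other terms of $F_s$ are convex. For small $\delta$ we conclude that
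$$\frac{\partial^2(F_1+F_2)}{\partial r_i^2}\ge(1-c/4)\,a\kappa\qquad\text{on }\mathcal K,\text{ for regular }i. \tag{14}$$

**Step 2. *A penalised maximiser is close to $\zeta$.*** Let $N(r)$ be the number of regular $i$ with $|r_i-\zeta_i|>c/2$. The function
$$F(r)-\tfrac12(1-c)\,a\kappa\,N(r) \tag{15}$$
is upper semicontinuous, so it has a maximiser $r$ on $\mathcal K$. Put $\omega=P_n(r_1r_2)$ and $\Delta=P_n|r-\zeta|$.

The derivative of $\log\{u(1-u)\}$ at $u=P_n\zeta$ has absolute value at most $(1-2c)a$. Compare (15) at $r$ and at $\zeta$, use (5), and divide by $ad^2/4$. For small $\delta$ this gives
$$(1-c)N(r)/n+(1-c/4)\,\omega\le(1-3c/2)\Delta+o(1).$$
On the other hand, $|r_i-\zeta_i|\le r_i(1-r_i)/(1-c/2)$ whenever $|r_i-\zeta_i|\le c/2$. Hence
$$\Delta\le N(r)/n+\omega/(1-c/2)+o(1).$$
Since $(1-c/4)(1-c/2)>1-c$, these inequalities imply $(1-c)\Delta\le(1-3c/2)\Delta+o(1)$. Thus $\Delta=o(1)$. In particular, any one coordinate of $r$ can be varied over $[0,1]$ without leaving $\mathcal K$.

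**Step 3. *The penalty is locally constant at the maximiser.*** Suppose that $|r_i-\zeta_i|=c/2$ for a regular $i$. Let $f(u)$ be the value of $F$ when this distance is changed to $u$. By (14), and because one entropy term lies in $[0,\log2]$,
$$\Big(1-\frac c2\Big)f(0)+\frac c2f(1)-f\Big(\frac c2\Big)\ge\frac c4\Big(1-\frac c2\Big)\Big(1-\frac c4\Big)a\kappa-\log2 .$$
The corresponding average increase of the penalty is $(c/4)(1-c)a\kappa$, which is smaller for large $\kappa$. One of the endpoints would therefore improve (15), a contradiction.

Hence $N$ is constant near $r$, and $r$ is a local maximum of $F$ on $[0,1]^n$. It is interior, because the entropy has infinite inward slope on the boundary while $F_1+F_2$ is smooth. Lemma 2(d) gives $\|M(r)-M(\zeta)\|=o(1)$.

There are $(1-o(1))2^n$ admissible $\zeta$, and any one $r$ is within $\delta_n$ of only $2^{o(n)}$ of them. This gives the count. Distinct maxima give distinct solutions, since $r=R(M(r))$. ∎

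*Proof of Theorem 3.* By (E1) with weights $\sqrt{r^*}$ and $\sqrt{1-r^*}$, we have $\|M(r^{(0)})-\Theta^*\|\to0$. Hence $\|\Theta^{(1)}-\Theta^*\|\to0$.

We calculate $R(\Theta)$ in two cases:

* $\Theta=\Theta^{(1)}$ and $r=r^{(0)}$, with $\varepsilon$ arbitrary;
* $\Theta=M(r)$ and $\varepsilon=1$, for any $r$ whose weights are bounded below.

Let $\pi_s$, $\xi_s$ and $E_s$ belong to $M(r)$. In both cases the weights of $\Theta$ are $\pi_s+o(1)$. We have $I-\Sigma_s^{-1}=E_s-E_s^2\Sigma_s^{-1}$, and $\|E_s^2\|_F=o(\sqrt\kappa)$ by Lemma 2. The natural parameters $\bar\eta_s$ of $\bar\Theta$ therefore satisfy
$$\bar\eta_s=\varepsilon\xi_s+o(\sqrt\kappa),\qquad A(\bar\eta_s)=\tfrac12\varepsilon^2|\xi_s|^2+o(\kappa).$$

By (13), a coefficient error of $o(\sqrt\kappa)$ changes $\langle\bar\eta_s,\varphi\rangle$ by $o(\kappa)$ in $L^2(P_n)$. By Lemmas 1 and 2(b), the log-odds of $R(\Theta)_i$, divided by $\kappa$, are thus equal, up to $o(1)$ in $L^2(P_n)$, to
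$$\sum_{s=1}^2(-1)^{s-1}\Big\{\frac{\varepsilon r_{is}}{\pi_s}-\frac{\varepsilon^2P_nr_s^2}{2\pi_s^2}-\frac1{2\pi_s}\Big\}=\frac{\varepsilon\,(r_i-t_r)}{\pi_1\pi_2}, \tag{16}$$
where
$$t_r=\pi_1+\Big(\frac12-\pi_1\Big)\Big\{\varepsilon\Big(1-\frac{P_n(r_1r_2)}{\pi_1\pi_2}\Big)+\frac1\varepsilon\Big\}.$$

For $r=r^{(0)}$ we have $t_r\to t(\varepsilon)$. Since $r^*(x)$ has a continuous distribution and $\kappa\to\infty$, it follows that
$$P_n|r^{(1)}-\zeta|\to0,\qquad\text{where}\quad\zeta_i=1\{r^*(x_i)>t(\varepsilon)\}.$$
This gives the limit in (i).

If $\varepsilon\le1$ or $V\ge1/4$, then $\varepsilon V+1/\varepsilon\ge1$, and so $t(\varepsilon)\ge1/2$. To finish (i), we show that $\Pr(r^*>1/2)<w$. Let $\phi$ and $\bar N$ be the standard normal density and upper tail. Put $m=|a_1-a_2|$ and $u_\pm=m/2\pm m^{-1}\log\{(1-w)/w\}$. Then
$$\Pr(r^*>1/2)-w=(1-w)\bar N(u_+)-w\bar N(u_-),\qquad (1-w)\phi(u_+)=w\phi(u_-).$$
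The difference is negative, because $u_+>u_-$ and the Mills ratio $\bar N/\phi$ is strictly decreasing.

Now let $\varepsilon=1$. Then $t(1)<1-w$, so $w(1)>0$. If $P_n|r-\zeta|\to0$, then $t_r\to1-w(1)\in(0,1)$, and (16) gives $P_n|R(M(r))-\zeta|\to0$. By induction, $\pi_1^{(k)}\to w(1)$ for every fixed $k\ge2$.

Finally, monotonicity and (5) give, simultaneously for all $k\ge1$,
$$F(r^{(k)})\ge F(r^{(1)})=C_n-\frac{d^2}4\big[\log\{w(1)(1-w(1))\}+o(1)\big].$$
Fix $u\in(w(1),1/2)$. By (5), every $r$ with $\min(\pi_1,\pi_2)\ge u$ satisfies
$$F(r)\le C_n-\frac{d^2}4\big[\log\{u(1-u)\}+o(1)\big],$$
which is strictly smaller for large $n$. No $r^{(k)}$ with $k\ge1$ can therefore have both weights at least $u$. Since $\Theta^{(k+1)}=M(r^{(k)})$ and $u$ is arbitrary, (ii) follows. ∎
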